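# The Memory Cost of Exact Continual Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must summarize past data before it knows which parts will matter. The score-preserving continual Lasso (SP-CL) of Guo, Li and Xue (2026) reproduces the full-history Lasso by transmitting a $p\times p$ matrix, although $O(p)$ numbers suffice to match its statistical rate. We determine how far this state can be compressed on a particularly favorable stream: $N$ isotropic Gaussian observations sharing one $s$-sparse coefficient. Reproducing the Lasso to a sufficiently small error $\epsilon$ takes
$$\Theta\big(p\,\min\{p,\ N\log s/\log p\}\,\log(1/\epsilon)\big)$$
bits, and we give the corresponding law under a beta-min condition. The quadratic state is therefore necessary on long streams, even when $s=2$. We also locate, up to logarithmic factors, where nearly linear memory fails. It can match the Lasso coefficients to distance $s/N$, the square of their statistical error, and no closer. It can match the selected variables if and only if $N$ exceeds $s^3$. Beyond either threshold, nearly the entire state is needed.

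## 1 Introduction

Continual learning is usually judged against a learner that retains every past observation. A method may match the statistical rate of this benchmark, or it may return the same fitted model. The second guarantee is stronger, because it carries over every property of the offline fit, including the variables that it selects.

For sparse regression, the first guarantee is inexpensive. Agarwal et al. (2012) and Steinhardt et al. (2014) obtained Lasso-type rates in one pass with $O(p)$ stored numbers, and Steinhardt and Duchi (2015) quantified the cost of using less. Known methods for the second guarantee keep the cumulative Gram matrix (Han et al., 2021). Guo et al. (2026) proved that SP-CL, which transmits this matrix and a score carrier, returns a pooled-Lasso minimizer. They reduced the state to $O(p)$ numbers when the empirical task Hessians have a known common eigenbasis.

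Existing lower bounds do not say whether compression is possible for ordinary random data. Clarkson and Woodruff (2009) and Dagan et al. (2019) proved quadratic bounds for dense least squares on worst-case streams. Jenkinson Alvarez (2026) computed the dimension of continuous states that support exact ridge updates on all histories. Mai et al. (2023) treated sparse regression, but through oblivious linear sketches. The bound closest in form to ours is that of Alon and Klartag (2017) for storing all pairwise inner products. A Lasso learner needs only about $s^2$ of these products, and its data gradually reveal which ones. Table 1 compares the settings.

**Table 1.** State size in streaming regression.

| Work | Input | Goal | State |
|---|---|---|---|
| Clarkson and Woodruff (2009) | worst case | least-squares fit | $\Omega(p^2)$ bits |
| Steinhardt et al. (2014) | random, sparse | Lasso rate | $O(p)$ numbers |
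| Jenkinson Alvarez (2026) | worst case | exact ridge update | dimension $\Theta(p^2)$ |
| Guo et al. (2026) | arbitrary | exact Lasso fit | $O(p^2)$ numbers |
| **This paper** | random, sparse | Lasso fit or support | matching bounds |

Three obstacles separate these results from an answer for SP-CL.

*First, the learner can screen.* It may discard variables as evidence against them accumulates.

*Second, exactness has degrees.* Errors far below the statistical error might still be achievable with little memory.

*Third, the output of interest may be discrete.* A bound for numerical precision need not apply to the selected set.

This leads to the question:

> *How much of the score-preserving state is needed to reproduce the pooled Lasso when the tasks do not differ at all?*

We give three answers.

- **Exact equivalence.** We find the optimal state size up to constants. A screened version of SP-CL attains it.
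- **A precision threshold.** Nearly linear memory reproduces the coefficients to distance about $s/N$. Doing better requires, up to logarithms, as much memory as polynomially high precision.
- **A selection threshold.** The same jump occurs for the selected set at $N\approx s^3$.

The lower bounds allow arbitrary randomized updates and unlimited computation.

## 2 Problem Setup and Evaluation

**Data and protocol.** There are $T$ tasks of $n$ observations each, and $N=nT$. The observations are independent, with
$$y_i=x_i^\top\beta+\varepsilon_i,\qquad (x_i,\varepsilon_i)\sim N(0,\mathrm{Id}_{p+1}).$$
The shared coefficient belongs to
$$\mathcal B(s,b)=\{\beta:\ \|\beta\|_0\le s,\ \|\beta\|_2\le1,\ |\beta_j|\ge b\text{ whenever }\beta_j\ne0\}.$$
Taking $b=0$ removes the beta-min condition. Write $H=X^\top X$ and $G=X^\top Y$ for the pooled statistics. The benchmark is the almost surely unique pooled Lasso
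$$\widehat w=\arg\min_w\Big\{\frac1{2N}\|Y-Xw\|_2^2+\lambda\|w\|_1\Big\}.$$

An *$M$-bit learner* transmits one of at most $2^M$ states between consecutive tasks. It knows all parameters except $\beta$, and it has a free clock and free random bits.

**Evaluation.** Let $\mathsf M_{\rm fit}(\epsilon)$ be the least $M$ for which some learner outputs $\widetilde w$ with $\|\widetilde w-\widehat w\|_2\le\epsilon$, with probability at least $3/4$ for every $\beta\in\mathcal B(s,b)$. Define $\mathsf M_{\rm sel}$ in the same way for the output $\operatorname{supp}(\widehat w)$.

Put $L=\log p$, $\ell=\log(pN)$ and $b_*=\max\{b,\lambda\}$. The following condition is assumed throughout.

**Condition 1 (Penalty and sample size).** The penalty is $\lambda=c_\lambda\sqrt{L/N}$, where $c_\lambda$ is any fixed number above a sufficiently large absolute constant. Moreover,
$$2\le s\le p,\qquad p\ge p_0,\qquad (s+n)\,b_*^2\le c_0 .$$
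Here $p_0$ is large and $c_0$ is small. These and all other constants depend only on $c_\lambda$, unless indicated.

For $b=0$, the last inequality says that $N\gtrsim s\log p$ and $T\gtrsim\log p$. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 3 The State Needed for Exact Equivalence

### 3.1 What the Lasso remembers

Let $\mathcal S_\lambda$ denote coordinatewise soft thresholding, and put $E=H/N-\mathrm{Id}$. The KKT conditions say that $\widehat w=\mathcal S_\lambda(\widehat a)$, where
$$\widehat a=G/N-E\widehat w=\beta+X^\top\varepsilon/N-E(\widehat w-\beta).\tag{1}$$

**Lemma 1 (Expansion of the pooled Lasso).** Let $S=\operatorname{supp}(\beta)$. With probability at least $1-C/p$,
$$\|E_{SS}\|\le\tfrac14,\qquad \|E(\widehat w-\beta)\|_\infty\le C\sqrt s\,L/N,\qquad\|\widehat a-\beta\|_\infty\le\lambda/2 .$$
On this event, $\operatorname{supp}(\widehat w)\subseteq S_*:=\{j:|\beta_j|\ge b_*/2\}$.

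Appendix A.1 contains the proof. Thus only the block $H_{S_*S_*}$ is ultimately used. The difficulty is that this block cannot be located during the first $b_*^{-2}$ or so observations.

### 3.2 Screened SP-CL

Algorithm 1 combines marginal screening (Fan and Lv, 2008) with successive elimination as in distilled sensing (Haupt et al., 2011).

**Algorithm 1 (Screened SP-CL).** Set $r=\lceil C_1b_*^{-2}\log s\rceil$ and $q_0=\lceil\log_2(p/s)\rceil$.

1. If $r\ge p$, maintain $(H,G)$ in full and go to step 4 at the end of the stream.
2. Otherwise store the responses and the surviving design columns. After $qr$ observations, for $q=1,\ldots,q_0$, delete each column whose running score satisfies $|G_j|<qr\,b_*/4$.
3. After checkpoint $q_0$, keep only $(H,G)$ restricted to the survivors.
4. Solve the Lasso on the surviving columns with $|G_j|\ge N\lambda/4$.

**Theorem 1 (Optimal state size).** Let
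$$d_*=\min\{p,\ b_*^{-2}\log s\}.$$
With probability at least $0.9$, Algorithm 1 stores $O(pd_*)$ real numbers and returns exactly $\widehat w$. For every $0<\epsilon\le N^{-14}$,
$$\mathsf M_{\rm fit}(\epsilon)\asymp p\,d_*\log(1/\epsilon).$$

The upper bound is proved in Appendix A.2 and the lower bound in Appendix C.

### 3.3 Consequence without a beta-min condition

**Corollary 1.** If $b=0$ and $\epsilon\le N^{-14}$, then
$$\mathsf M_{\rm fit}(\epsilon)\asymp p\,\min\Big\{p,\ \frac{N\log s}{\log p}\Big\}\log(1/\epsilon).$$

For $N\ge p\log p$, the $p\times p$ state of SP-CL is optimal up to constants, even when $s=2$. When $s$ is a fixed power of $p$, no learner improves by more than a constant on storing either the raw data or the Gram matrix.

Every population Hessian here is the identity. The linear-size state of Guo et al. (2026) therefore cannot be extended from commuting empirical Hessians to commuting population Hessians. A beta-min condition does help: the number of stored reals is then $O(pb^{-2}\log s)$, however long the stream.

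## 4 Approximate Equivalence with Linear Memory

Consider the recursion
$$a_i=\frac1i\sum_{j\le i}\big\{v_j+x_j(y_j-x_j^\top v_j)\big\},\qquad v_{i+1}=\Pi\,\mathcal S_{\tau_i}(a_i),\qquad \widetilde w=\mathcal S_\lambda(a_N).\tag{2}$$
Here $v_1=0$, $\Pi$ projects onto the Euclidean unit ball, and $\tau_i=C(\sqrt{\ell/i}+\ell/i)$. The recursion transmits one vector. It is a variant of regularized dual averaging (Xiao, 2010) and of the method of Steinhardt et al. (2014). Our interest is in its distance to $\widehat w$, which is much smaller than its distance to $\beta$.

**Theorem 2 (Precision threshold).**

*(a)* If $\epsilon\le cs/N$, then $\mathsf M_{\rm fit}(\epsilon)\ge c\,p\min\{p,b_*^{-2}\}$.

*(b)* If $\epsilon\ge Cs\,\ell^{3/2}/N$, then $\mathsf M_{\rm fit}(\epsilon)\le Cp\log N$, and recursion (2) attains this bound.

See Appendices D.1 and A.3 for the proofs.

**Interpretation.** The following heuristic explains the threshold. The first $m\approx b_*^{-2}$ observations contribute about $\sqrt m/N$ to each off-diagonal entry of $E$. In (1), these entries multiply $s$ coefficients of size $b_*$. Forgetting them moves each active coordinate by about $\sqrt s/N$, and the whole vector by $s/N$. Signal strength determines the cost of crossing the threshold, but it cancels from the threshold's location.

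## 5 Reproducing the Selected Variables

**Theorem 3 (Selection threshold).** Let $b=0$.

*(a)* If $N\le cs^3$, then $\mathsf M_{\rm sel}\ge c\,p\min\{p,N/\log p\}$.

*(b)* If $N\ge Cs^3\ell^3$, then $\mathsf M_{\rm sel}\le Cp\log N$. Recursion (2) attains this bound and also reproduces the signs of $\widehat w$.

The proofs are in Appendices D.2 and A.3.

Part (a) involves no numerical precision. Heuristically, a coordinate near the selection boundary fluctuates on the scale $N^{-1/2}$. A perturbation of size $\sqrt s/N$ changes its status with probability about $\sqrt{s/N}$. Among $s$ such coordinates, some change is likely once $s^3\gg N$.

## 6 Conclusion

On long streams without a beta-min condition, exact pooled-Lasso equivalence requires the quadratic state of SP-CL, even with no task shift. Nearly linear memory reaches precision $s/N$ and reproduces the selected set for $N\gtrsim s^3$, up to logarithms.

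The lower bounds apply to every model containing our stream, including the sub-Gaussian task-shift model of Guo et al. (2026). The upper bounds use isotropy and known problem parameters. We have not closed the logarithmic gaps in Theorems 2 and 3, or optimized the constants and the exponent $14$.

## Reproducibility statement

The results are theoretical. Apart from standard concentration and entropy facts, the proofs use two published inequalities, both stated in Appendix B.3.

## AI use statement

An AI system wrote this manuscript. The proofs have not been refereed or machine-checked.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

We combine a primal–dual witness (Wainwright, 2009) with a leave-one-column-out argument. With probability $1-C/p$,
$$\|E_{SS}\|\le C\sqrt{sL/N}\le\tfrac14,\qquad\|X^\top\varepsilon\|_\infty\le N\lambda/4 .$$

Let $\beta+e$ minimize the Lasso objective over vectors supported on $S$. Let $\beta+e^{(j)}$ do the same with coordinate $j$ frozen at $\beta_j$. For $j\notin S$ we have $e^{(j)}=e$. The KKT conditions give $\|e^{(j)}\|\le2\lambda\sqrt s$.

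The vector $Xe^{(j)}$ is independent of column $X_j$, and $(Ee^{(j)})_j=X_j^\top Xe^{(j)}/N$. A Gaussian tail bound therefore gives, with probability $1-C/p$,
$$\max_j|(Ee^{(j)})_j|\le C\lambda\sqrt{sL/N}.$$

For $j\in S$, moving coordinate $j$ by $e_j$ changes the linear term for the other coordinates by at most $\|E_{SS}\||e_j|$ in norm. Strong convexity gives $\|e-e^{(j)}\|\le2|e_j|$. Hence
$$|(Ee)_j|\le C\lambda\sqrt{sL/N}+2\|E_{SS}\||e_j|,\qquad |e_j|\le\tfrac54\lambda+|(Ee)_j|,$$
where the second inequality is the KKT condition.

Together these bounds yield $\|Ee\|_\infty\le C\lambda\sqrt{sL/N}\le\lambda/4$. The dual constraints outside $S$ hold strictly, so $\widehat w=\beta+e$. The remaining claims follow from (1). ∎

### A.2 Upper bound in Theorem 1

For large $C_1$, Bernstein's inequality gives, at checkpoint $q$,
$$\mathbb P\{|G_j/(qr)-\beta_j|>b_*/8\}\le(400s)^{-q}.$$
By a union bound, all of $S_*$ survives with probability at least $0.99$. By Markov's inequality, with probability at least $0.99$, at most $p2^{-q}$ columns outside $S$ survive checkpoint $q$, simultaneously for all $q$.

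Between checkpoints $q<q_0$ and $q+1$, the number of stored reals is then at most
$$(s+p2^{-q}+1)(q+1)r\le3pr .$$
Afterwards at most $2s$ columns remain, and they cost $O(s^2)=O(pr)$ reals. If $r\ge p$, the cost is $O(p^2)$.

With probability $1-C/p$, the final score satisfies $\|G/N-\beta\|_\infty\le\lambda/8$. The set $R$ used in step 4 then obeys $S_*\subseteq R\subseteq S$. By Lemma 1, the output is $\widehat w$.

For a finite state, round each incoming number to a multiple of $\xi=\epsilon N^{-4}$. Abort if a survivor count exceeds its bound or a datum exceeds $N$ in magnitude. The latter has probability at most $C/p$.

Rounding changes normalized scores and Gram entries by at most $3N\xi$, which is within the slack of every threshold. Since $H_{RR}/N\succeq\frac34\mathrm{Id}$, it moves the output by at most $CsN\xi\le\epsilon$. Each stored number takes $O(\log(N/\epsilon))=O(\log(1/\epsilon))$ bits, and the survivor list takes $p$ bits. ∎

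### A.3 Proofs of Theorems 2(b) and 3(b)

We use the martingale Bernstein inequality. If the differences have conditional sub-exponential norms at most deterministic numbers $\kappa_j$, their sum has magnitude at most
$$C\Big\{\big(x\textstyle\sum_j\kappa_j^2\big)^{1/2}+x\max_j\kappa_j\Big\}$$
with probability $1-2e^{-x}$.

**Step 1 (Pilot error).** From (2),
$$a_i-\beta=\frac1i\sum_{j\le i}\big\{x_j\varepsilon_j+(x_jx_j^\top-\mathrm{Id})(\beta-v_j)\big\}.$$
Since $\|\beta-v_j\|\le2$, Bernstein's inequality applies coordinatewise with $\kappa_j=C$. With probability $1-C/p$, we get $\|a_i-\beta\|_\infty\le\tau_i$ for all $i\le N$, and $\|a_N-\beta\|_\infty\le\lambda/2$. On this event $\widetilde w$ is supported on $S$, and
$$\|v_j-\beta\|^2\le C\min\{1,s\ell/j\}.\tag{3}$$

**Step 2 (Distance to the Lasso).** By (1),
$$a_N-\widehat a=\frac1N\sum_{j\le N}(x_jx_j^\top-\mathrm{Id})(\beta-v_j)+E(\widehat w-\beta).$$
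Multiply the $j$th summand by the predictable indicator of (3). Bernstein's inequality then applies with $\sum_j\kappa_j^2\le Cs\ell^2$. Together with Lemma 1, it gives, with probability $1-C/p$,
$$\|a_N-\widehat a\|_\infty\le\omega:=C\sqrt s\,\ell^{3/2}/N .$$
Both outputs are supported on $S$, so $\|\widetilde w-\widehat w\|\le\sqrt s\,\omega$.

**Step 3 (Selection).** The signs agree unless some $j\in S$ has $\big||\widehat a_j|-\lambda\big|\le\omega$. Condition on a design with $\|E_{SS}\|\le1/4$. The vector $z=G_S/N$ is Gaussian with covariance $H_{SS}/N^2$.

Let $a(z)$ solve $a=z-E_{SS}\mathcal S_\lambda(a)$. It equals $\widehat a_S$ on the event of Lemma 1. The map $z\mapsto a(z)-z$ is $\frac13$-Lipschitz, so $a_j$ increases in $z_j$ with slope at least $\frac23$. The conditional density of $z_j$ given the other coordinates is at most $C\sqrt N$. The probability of disagreement is therefore at most
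$$C/p+Cs\omega\sqrt N=C/p+C(s\ell)^{3/2}/\sqrt N .$$

**Step 4 (Bits).** Store $ia_i$ on a grid of mesh $1/N$, aborting if an entry exceeds $CN^2$ in magnitude. Rounding adds at most $1/N$ per coordinate to the identities in Steps 1 and 2. All bounds persist, and the state has $O(p\log N)$ bits. ∎

## Appendix B. Twin Histories

The lower bounds use a probabilistic form of the classical fooling-set argument. We construct two histories that produce the same state, and then show that their Lasso solutions differ.

### B.1 Construction

Fix $k\le s/2$ and a multiple $m$ of $n$ with $2k\le m\le N/2$. Choose disjoint coordinate sets $U,V$ of sizes
$$p_1=k\lfloor p/(2k)\rfloor\ge p/4,\qquad d=k\lfloor\min\{p,m\}/(2k)\rfloor\ge\min\{p,m\}/4 .$$
Split each into $k$ equal groups. Independently draw a uniform index $i_a$ from group $U_a$ and $j_a$ from group $V_a$, for $a\le k$. Put $I=\{i_a\}$, $J=\{j_a\}$, $S=I\cup J$ and $b_0=2b_*$.

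We use two priors on coefficients supported on $S$.

- Under the *interior prior*, the $2k$ nonzero entries are independent and uniform on $[b_0,2b_0]$.
- Under the *boundary prior*, used only for $b=0$, the entries on $J$ are as above and those on $I$ equal $\lambda$.

Both priors lie in $\mathcal B(s,b)$ and satisfy $\|\beta\|^2\le8kb_0^2\le1/4$. Given an $M$-bit learner, fix its random bits so that it succeeds with probability at least $3/4$ under the chosen prior.

From now on, $(X,Y)$ denotes the first $m$ observations and $W$ the resulting state. The future design and noise are $(X^f,\varepsilon^f)$. Set
$$\Xi_0=(X_{U^c},\,Y,\,X^\top Y),\qquad \Xi=(\Xi_0,W).$$
Given $(\beta,\Xi)$, draw a conditionally independent copy $X'$ of $X$. Append the same future to $(X,Y)$ and to $(X',Y)$.

Each stream has the correct joint law with $\beta$, and the learner gives the same output on both. It succeeds on both with probability at least $1/2$. Primes refer to the second stream.

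Let $A,A'$ be the $S\times S$ blocks of the two pooled Gram matrices, divided by $N$. Put $B=X_S^{f\top}X_S^f/N$. The streams share the vector
$$g=B\beta_S+g_0,\qquad g_0=(X_S^\top Y+X_S^{f\top}\varepsilon^f)/N-\lambda\mathbf 1 .$$

Let $\mathcal G$ be the event that Lemma 1 holds for both streams, that
$$\|A-\mathrm{Id}\|,\|A'-\mathrm{Id}\|\le C\sqrt{k/N}\le\tfrac14,\quad \|A-A'\|\le C\sqrt{km}/N,\quad \tfrac14\mathrm{Id}\preceq B\preceq2\,\mathrm{Id},\tag{4}$$
and that
$$\|\widehat a_S-\beta_S\|\le C\sqrt{k/N},\qquad\|X_S^{f\top}\varepsilon^f\|\le C\sqrt{kN}.\tag{5}$$
Standard Gaussian matrix bounds give $\mathbb P(\mathcal G)\ge0.99$. For $A-A'$, compare each first-block Gram matrix with $m\,\mathrm{Id}$. For $\widehat a_S$, use (1) and $\|\widehat w-\beta\|\le C\lambda\sqrt k\le C$.

On $\mathcal G$ we have $\widehat a_S>0$. With $u=\widehat a_S-\lambda\mathbf 1$, it follows that $\widehat w_S=u_+$ and
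$$u+(A-\mathrm{Id})u_+=g=u'+(A'-\mathrm{Id})u'_+ .\tag{6}$$
Define $D(u)=(A-A')u_+$.

Under the interior prior, $u,u'>0$ on $\mathcal G$, so $Au=g=A'u'$. If the learner is $\epsilon$-accurate on both streams, then
$$\|D(u)\|=\|(A-A')A^{-1}g\|=\|A'(u'-u)\|\le4\epsilon .\tag{7}$$

### B.2 Changing the coefficient

Let $Q_\beta$ be the law of $(\Xi,X,X',X^f,\varepsilon^f)$ for a fixed $\beta$.

**Lemma 2 (Change of measure).** If $\|\beta-\tilde\beta\|^2\le1/4$, then every event $\mathcal F$ satisfies
$$Q_\beta(\mathcal F)\le e^{m\|\beta-\tilde\beta\|^2}\,Q_{\tilde\beta}(\mathcal F)^{1/4}.$$

*Proof.* Let $\Lambda(X,Y)$ be the likelihood ratio of $\beta$ to $\tilde\beta$, and let $\bar\Lambda(\Xi)$ be the likelihood ratio of $\Xi$. Conditional independence gives
$$\rho:=\frac{dQ_\beta}{dQ_{\tilde\beta}}=\frac{\Lambda(X,Y)\,\Lambda(X',Y)}{\bar\Lambda(\Xi)}.$$
Write $x=\|\beta-\tilde\beta\|^2$. Then $\mathbb E_\beta\bar\Lambda^{-1}=1$ and $\mathbb E_\beta\Lambda=(1-2x)^{-m/2}\le e^{2mx}$. Hölder's inequality gives
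$$\mathbb E_{\tilde\beta}\,\rho^{4/3}=\mathbb E_\beta\,\rho^{1/3}\le e^{4mx/3}.$$
Apply Hölder's inequality again to $\mathbb E_{\tilde\beta}[\rho\mathbf 1_{\mathcal F}]$. ∎

### B.3 A small state leaves most cross-products undetermined

Define the $p_1\times d$ matrix
$$K=(X_U-X'_U)^\top X_V/\sqrt m,\qquad\text{so that}\quad (A-A')_{IJ}=\sqrt m\,K_{IJ}/N .$$
For a $q\times q$ matrix, let $\nu$ count its singular values below $\delta\sqrt q$. We use two published facts.

- *Shearer's inequality for relative entropy* (Madiman and Tetali, 2010). Let $\gamma$ be a product measure, and let a random coordinate set $R$ contain each coordinate with probability $\theta$. Then $\mathbb E_R\,\mathrm{KL}(\mu_R\|\gamma_R)\le\theta\,\mathrm{KL}(\mu\|\gamma)$.
- *Small singular values* (Szarek, 1991). The $j$th smallest singular value of a standard Gaussian $q\times q$ matrix is at most $xj/\sqrt q$ with probability at most $(Cx)^{j^2}$.

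**Lemma 3 (Undetermined submatrices).** For each $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. Suppose that $\delta\le c_\alpha$ and $M\le c_\alpha p_1d\log(1/\delta)$. Choose the position of a $q\times q$ submatrix independently of $K$, with every entry equally likely to be included. Then $\mathbb E\nu\le\alpha q$.

*Proof.* Given $(\beta,Y)$, the rows of $X$ are independent Gaussians. Their means are $y_i\beta/(1+\|\beta\|^2)$, and their covariance is
$$\Omega=\mathrm{Id}-\frac{\beta\beta^\top}{1+\|\beta\|^2}\succeq\tfrac12\mathrm{Id}.$$
Project the columns of $X$ onto an orthonormal basis of $Y^\perp$. Given $\beta$, the resulting matrix $Z$ has $m-1$ independent $N(0,\Omega)$ rows and is independent of $(Y,X^\top Y)$.

The twins share $X^\top Y$, so $K=F-F'$ with $F=Z_U^\top Z_V/\sqrt m$. Given $(\beta,\Xi_0)$, the matrix $F$ is Gaussian with covariance at least $\frac12\mathrm{Id}_{p_1}\otimes(Z_V^\top Z_V/m)$.

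Since $d\le m/2$, the chi-square factorization of a Wishart determinant gives $\mathbb E\log\det(Z_V^\top Z_V/m)\ge-Cd$. Writing $h$ for differential entropy,
$$h(K)\ge h(K\mid\beta,\Xi,X')=h(F\mid\beta,\Xi_0,W)\ge-Cp_1d-M .$$
Also $\mathbb E\|K\|_F^2\le4p_1d$. The relative entropy of $K$ with respect to the standard Gaussian law $\gamma$ is therefore at most $M+Cp_1d$.

Set $j=\lceil\alpha q/2\rceil$. For small $\delta$, Szarek's bound gives
$$\gamma(\nu\ge j)\le(2C\delta/\alpha)^{j^2}\le\delta^{\alpha^2q^2/8}.$$
Combine Shearer's inequality with $\mu(\mathcal F)\le\{\mathrm{KL}(\mu\|\gamma)+\log2\}/\log\{1/\gamma(\mathcal F)\}$. For small $c_\alpha$, this yields
$$\mathbb P(\nu\ge j)\le\frac{q^2\{M/(p_1d)+C\}+\log 2}{(\alpha^2q^2/8)\log(1/\delta)}\le\frac\alpha2 .$$
Hence $\mathbb E\nu\le j-1+\alpha q/2\le\alpha q$. ∎

### B.4 The discrepancy on the true support

Lemma 3 concerns a fresh submatrix, whereas the true support is correlated with the state. The next lemma handles this dependence.

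**Lemma 4 (Many coordinates move).** Let $m$ be the largest multiple of $n$ with $mb_0^2\le2^{-10}$. There are $c>0$ and $\eta\asymp\sqrt k/N$ such that the following holds under either prior. If $M\le cp_1d$, then with probability at least $0.9$, the event $\mathcal G$ holds and at least $k/8$ indices $i\in I$ satisfy $|D_i(u)|\ge5\eta$.

*Proof.* Condition 1 ensures that $m\asymp b_*^{-2}$ and $2k\le m\le N/L$. We choose a small constant $\alpha$ and then a small constant $\delta$. Set
$$\eta=\frac{\delta^2b_0\sqrt{km}}{6N},\qquad D^0=(A-A')(\beta_S-\lambda\mathbf 1).$$

Call $K$ *spread* if the average of $\nu(K_{IJ})$ over fresh draws of $(I,J)$ is at most $\sqrt\alpha\,k$. By Lemma 3, $K$ is spread with probability at least $1-\sqrt\alpha$. Let $\mathcal F$ be the event that $K$ is spread but fewer than $k/4$ indices $i\in I$ have $|D_i^0|\ge6\eta$.

**Step 1 (An independent support).** Draw the twins from $Q_0$, draw $\beta$ independently from the prior, and fix a spread $K$. Changing one of the $2k$ indices is a rank-one perturbation of $K_{IJ}$, so it changes $\nu$ by at most one. The Markov and McDiarmid inequalities give
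$$\mathbb P\{\nu(K_{IJ})>k/2\}\le\min\{2\sqrt\alpha,\ e^{-k/16}\}.$$

**Step 2 (Independent magnitudes).** Fix $I,J,\beta_I$ with $\nu(K_{IJ})\le k/2$. We have $D_I^0=\sqrt m\,(K_{IJ}\beta_J-z)/N$, where $z$ does not depend on $\beta_J$. On $\mathcal F$, some $I'\subseteq I$ with $|I'|\ge3k/4$ satisfies
$$\|K_{I'J}\beta_J-z_{I'}\|\le\delta^2b_0k .$$
By interlacing, $K_{I'J}$ has at least $k/4$ singular values of size at least $\delta\sqrt k$. The projection of $\beta_J$ onto the corresponding right singular space thus lies in a fixed ball of radius $\delta b_0\sqrt k$.

The vector $\beta_J$ is uniform on a cube of side $b_0$ and diameter $b_0\sqrt k$. A ball of radius $\sqrt k$ in any dimension up to $k$ has volume at most $C^k$. Summing over $I'$, the conditional probability of $\mathcal F$ is at most $C^k\delta^{k/4}$.

For small $\delta$, Steps 1 and 2 bound the probability of $\mathcal F$ in this independent experiment by $3\alpha^{1/4}e^{-k/32}$.

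**Step 3 (Return to the true law).** We have $m\|\beta\|^2\le k/128$. By Lemma 2 and Jensen's inequality, the true probability of $\mathcal F$ is at most
$$e^{k/128}\big(3\alpha^{1/4}e^{-k/32}\big)^{1/4}\le2\alpha^{1/16}.$$
Take $\alpha$ so small that $\sqrt\alpha+2\alpha^{1/16}\le0.09$.

On $\mathcal G$, (4) and (5) give $\|D(u)-D^0\|\le Ck/(N\sqrt L)$. The two vectors therefore differ by more than $\eta$ in at most $Ck/L$ coordinates. This is at most $k/8$ for large $p_0$. ∎

## Appendix C. Lower Bound in Theorem 1

Use the interior prior with $k=\lfloor s/2\rfloor$. Let $m$ be the largest multiple of $n$ with $mb_0^2\le(\log s)/128$. Then $2k\le m\le N/2$ and $p_1d\asymp pd_*$.

Put $\kappa=e^{16mb_0^2}\le s^{1/8}$ and $\delta=\sqrt\epsilon$. Suppose that $M\le c_\alpha p_1d\log(1/\delta)$, for a constant $\alpha$ chosen below. We derive a contradiction.

**Step 1 (Some cross-product on the support differs).** Call an entry of $K$ *visible* if its magnitude is at least $\delta$. Let $\alpha_a$ be the probability that a fresh uniform entry of $U_a\times V_a$ is not visible.

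Lemma 3 with $q=1$ bounds the corresponding probability on all of $U\times V$ by $\alpha$. After a suitable cyclic relabeling of the groups of $V$, we may assume that $k^{-1}\sum_a\alpha_a\le\alpha$.

Let $\mathcal E_0$ be the event that none of the entries $(i_a,j_a)$ is visible. Let $\mathcal E_a$ be the event that the $a$th is the only visible one.

Form $\beta^{(a)}$ by redrawing the positions $(i_a,j_a)$ and keeping their magnitudes. The pair $(\beta,\beta^{(a)})$ is exchangeable, and $\|\beta-\beta^{(a)}\|^2\le16b_0^2$.

With twins drawn from $Q_\beta$, the support of $\beta^{(a)}$ satisfies $\mathcal E_a$ with probability at least $\mathbb P(\mathcal E_0)-\alpha_a$. Lemma 2 and Jensen's inequality give
$$\mathbb P(\mathcal E_0)-\alpha_a\le\kappa\,\mathbb P(\mathcal E_a)^{1/4}.$$
The events $\mathcal E_a$ are disjoint. Averaging over $a$ yields
$$\mathbb P(\mathcal E_0)\le\alpha+\kappa k^{-1/4}\le\alpha+2s^{-1/8}.$$

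For small $s$ we use a second bound. With twins drawn from $Q_{\beta^{(a)}}$, the original entry $(i_a,j_a)$ is fresh. Lemma 2 gives $\mathbb P(\mathcal E_0)\le\kappa\alpha_a^{1/4}$ for every $a$, and hence $\mathbb P(\mathcal E_0)\le s^{1/8}\alpha^{1/4}$.

Use the first bound for $s\ge40^8$ and the second otherwise. A sufficiently small absolute $\alpha$ then gives $\mathbb P(\mathcal E_0)\le0.1$ for every $s$.

**Step 2 (One differing entry separates the solutions).** On $\mathcal G\setminus\mathcal E_0$ we have $\|A-A'\|_F\ge\delta/N$. By (4), the matrix $\Gamma=(A-A')A^{-1}B$ has a column of norm at least $\delta/(8N^{3/2})$.

For $a\le2k$, let $\mathcal F_a$ be the event that column $a$ has at least this norm and
$$\|\Gamma\beta_S+(A-A')A^{-1}g_0\|\le4\epsilon .$$
By (7), success on both streams within $\mathcal G\setminus\mathcal E_0$ implies some $\mathcal F_a$.

Form $\tilde\beta$ by redrawing the $a$th nonzero magnitude. With twins drawn from $Q_{\tilde\beta}$, the original magnitude is independent of every other quantity defining $\mathcal F_a$. That event confines it to an interval of length at most $64\epsilon N^{3/2}/\delta$. Since $b_0\ge N^{-1/2}$, Lemma 2 gives
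$$\sum_a\mathbb P(\mathcal F_a)\le2k\kappa\,(64N^2\sqrt\epsilon)^{1/4}\le3N^{13/8}\epsilon^{1/8}\le3N^{-1/8}\le0.1 .$$

The learner therefore succeeds on both streams with probability at most $0.21$, contradicting the lower bound $1/2$. Thus $M\gtrsim pd_*\log(1/\epsilon)$. ∎

## Appendix D. Lower Bounds at the Two Thresholds

### D.1 Proof of Theorem 2(a)

Use the interior prior with $k=\lfloor s/2\rfloor$, and take $m$ from Lemma 4. Then $p_1d\asymp p\min\{p,b_*^{-2}\}$.

If $M\le cp_1d$, the conclusion of Lemma 4 and success on both streams occur together with probability at least $0.4$. By (7),
$$4\epsilon\ge\|D(u)\|\ge5\eta\sqrt{k/8}\gtrsim s/N .$$
This is impossible when $\epsilon\le cs/N$ with $c$ small. ∎

### D.2 Proof of Theorem 3(a)

Use the boundary prior with $k=\lceil C_2N^{1/3}\rceil$, where $C_2$ is chosen last among the constants below. The hypothesis $N\le cs^3$ ensures that $k\le s/2$. Take $m$ and $\eta$ from Lemma 4, so that $p_1d\asymp p\min\{p,N/L\}$. Suppose that $M\le cp_1d$.

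**Step 1 (Crossings change the support).** Say that $i\in I$ is *crossed at level $q$* at $u$ if
$$|u_i|\le\eta,\qquad u_iD_i(u)<0,\qquad|D_i(u)|\ge q\eta .$$
By (6),
$$u'-u=D(u)-(A'-\mathrm{Id})(u'_+-u_+).$$
On $\mathcal G$, this gives $\|u'-u\|\le2\|D(u)\|\le Ck/N$. Hence
$$\|u'-u-D(u)\|\le C\,(k/N)^{3/2}\le\eta .$$
The last inequality holds because $k/\sqrt N\lesssim N^{-1/6}$ is small for large $p_0$.

If $i$ is crossed at level $3$, then $u_i$ and $u'_i$ have opposite signs, so exactly one stream selects $i$. Success on both streams within $\mathcal G$ therefore excludes every level-3 crossing.

**Step 2 (The density of $u$).** Condition on everything except the future noise, and assume (4). Then $g\sim N(\mu,B/N)$ for some $\mu$. The map $\Psi(u)=u+(A-\mathrm{Id})u_+$ is a bi-Lipschitz bijection. Define $u=\Psi^{-1}(g)$ for every $g$, which agrees with the earlier definition on $\mathcal G$. Its density is
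$$f(u)\propto\det(A_{RR})\exp\Big\{-\frac N2(\Psi(u)-\mu)^\top B^{-1}(\Psi(u)-\mu)\Big\},\qquad R=\{j:u_j>0\}.$$

Put $\zeta=B^{-1}(\Psi(u)-\mu)$. Call $i\in I$ *movable* at $u$ if $|D_i(u)|\ge5\eta$ and
$$|u_i|,\quad|\zeta_i|,\quad|((A-\mathrm{Id})\zeta)_i|\ \le\ C_3/\sqrt N .$$
By (5), the vectors $u_I$, $\zeta$ and $(A-\mathrm{Id})\zeta$ have norms at most $C\sqrt{k/N}$ on $\mathcal G$. For large $C_3$, at least $k/16$ indices are therefore movable on the event of Lemma 4.

**Step 3 (Moving one coordinate).** Let $\mathcal N_i$ be the set of $u$ at which $i$ is movable and no index is crossed at level $3$. Let $\mathcal C_i$ be the set at which $i$ is the only index crossed at level $4$. The sets $\mathcal C_i$ are disjoint.

Take $u\in\mathcal N_i$. Replace $u_i$ by any $t$ with $|t|\le\eta$ and $tD_i(u)<0$, and call the result $\tilde u$. The move has length at most $2C_3/\sqrt N$. By (4) and $m\le N/L$,
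$$\|D(\tilde u)-D(u)\|\le C\sqrt k/(N\sqrt L)\le\eta$$
for large $p_0$. Thus $i$ is crossed at level $4$ at $\tilde u$. Any other index crossed at level $4$ would have been crossed at level $3$ at $u$. Hence $\tilde u\in\mathcal C_i$.

Let $e_i$ be the $i$th coordinate vector. The move changes $\Psi$ by $t_1e_i+t_2(A-\mathrm{Id})e_i$, with $|t_1|,|t_2|\le2C_3/\sqrt N$. By movability, the exponent in $f$ changes by at most a constant. The determinant changes by a factor in $[1/2,2]$, since every Schur complement in a principal submatrix of $A$ lies between $3/4$ and $5/4$. Therefore $f(\tilde u)\ge cf(u)$.

**Step 4 (Counting).** Fix all coordinates except $u_i$. The section of $\mathcal N_i$ has length at most $2C_3/\sqrt N$. Each of its points $u$ yields an interval of length $\eta$ in $\mathcal C_i$ on which the density is at least $cf(u)$. Integrating gives
$$\mathbb P(\mathcal N_i)\le\frac{C}{\eta\sqrt N}\,\mathbb P(\mathcal C_i).$$

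Sum over $i$ and remove the conditioning. The probability that (4) holds and $u$ belongs to at least $k/16$ of the sets $\mathcal N_i$ is at most
$$\frac{C}{k\eta\sqrt N}\le\frac{C\sqrt N}{k^{3/2}}\le0.1$$
for large $C_2$. By Lemma 4 and Steps 1 and 2, this probability is at least $0.4$. The contradiction shows that $M\gtrsim p\min\{p,N/\log p\}$. ∎
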